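# Co-training Can Simulate Every Supervised Learner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditionally independent views reduce the sample size even of a purely supervised learner. We show that whatever such a learner achieves can be achieved without its labels. Let an arbitrary supervised algorithm reach expected error $R$ from $n$ labeled examples. If the data have three conditionally independent views, each with a weakly useful predictor, then $n\cdot\mathrm{polylog}(n)$ unlabeled examples suffice to reach error $(1+\gamma)R$, for any fixed $\gamma>0$. The guarantee holds distribution by distribution. It requires no concept class, no realizability and no knowledge of $R$, and it tolerates a small constant amount of dependence between the views. With two views the statement is false, but polylogarithmically many label queries restore it. The same method makes every learning algorithm tolerant to random classification noise at polylogarithmic cost in sample size. A logarithmic overhead is unavoidable.

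*Keywords:* Co-training, unlabeled sample complexity, black-box reductions, classification noise

## 1. Introduction

A semi-supervised learner profits from two things at once: an assumption that ties the labels to the instances, and a supply of unlabeled examples. Darnstädt, Simon and Szörényi [6] proposed to separate the two contributions. For Co-training under the Conditional Independence Assumption, they showed that the assumption alone can lower the supervised sample size from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$. They left open what follows for the unlabeled sample size, and what happens under noise.

Suppose that a supervised learner exploits the independence of the views, and any other prior knowledge, as well as it can. How many unlabeled examples does it take to match this learner? We show that, up to logarithmic factors, it takes the same number of examples that the learner itself uses.

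### 1.1. Related work

*Co-training.* Blum and Mitchell [5] showed that a weakly useful predictor in one view supplies noisy labels for the other, so that noise-tolerant learners can be trained on unlabeled data. Dasgupta, Littman and McAllester [7] bounded error rates by disagreement rates. Balcan and Blum [2] proved that one label and enough unlabeled data suffice for classes of finite VC-dimension. Blanchard et al. [4] obtained consistency without deterministic labels. These results do not compete with an arbitrary learner that combines all views, as the learners of [6] do.

*Estimating errors without labels.* The accuracies of three conditionally independent predictors can be recovered from their joint distribution [8, 11]. Our Lemma 1 is this known computation. Steinhardt and Liang [13] estimate losses that decompose over three views to additive accuracy $\varepsilon$ from order $1/\varepsilon^2$ examples. We need comparisons with relative accuracy, for classifiers that have no such decomposition.

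*Black-box reductions.* The idea of running a learner on all labelings of a sample and validating the outputs goes back to Benedek and Itai [3]. Hopkins, Kane, Lovett and Mahajan [10] developed it into a general reduction, which is the closest predecessor of ours. Their list has up to $2^n$ members, and validation takes order $n/\varepsilon^2$ labeled examples. Even validation at a fast rate would cost $n/\varepsilon$. We remove this polynomial loss in the settings considered here.

*Active learning with two views.* Querying instances on which the views conflict is the idea of Co-Testing [12]; see [14] for an analysis with hypothesis classes under an expansion assumption. Our queries also concern conflicts, but their number depends only polylogarithmically on the sample size of the simulated learner.

### 1.2. Main result

Let $\mathcal A$ be any supervised learner with sample size $n$, and let $R$ be its expected error on the unknown distribution. Theorem 2 reaches error $(1+\gamma)R$ with high probability from $\tilde O(n)$ examples in each of the following situations.

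- There are three independent views with weakly useful predictors, and no labels are available.
- There are two such views, and polylogarithmically many labels may be queried.
- There are no views, and the labels are subject to random classification noise.

The error bound has no additive term. This matters because the learners of [6] reach errors near $1/n^2$, which are too small to be measured even on $\tilde O(n)$ labeled examples.

If the views are weakly learnable, the predictors can be found with a constant number of labels. Then, for every family of distributions with three independent views, the unlabeled and the supervised sample complexity agree up to logarithmic factors and the cost of weak learning (Corollary 1). This gives a general answer to the question of [6]: the assumptions determine how many examples are needed, and almost all of these examples may be unlabeled.

The proof has two main ingredients. First, we select among $\exp(\ell)$ suitably normalized classifiers to accuracy $\mu$ from about $\ell/\mu$ unlabeled examples. Second, a classifier of error $\mu$ leaves only $\exp(\tilde O(\mu n))$ plausible labelings of a new sample. The factors $\mu$ cancel, so each halving of the error costs $\tilde O(n)$ examples.

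### 1.3. Organization of the paper

Section 2 fixes the model. Section 3 shows how to compare classifiers without labels. Section 4 contains the simulation, its consequences and two lower bounds. Section 5 discusses limitations and open questions.

## 2. Definitions, Notations, and Facts

We use the following standard estimate throughout.

**Theorem 1 (Chernoff bounds).** *Let $\mathcal E$ be a finite family of events and $0<\beta,\eta,\delta<1$. Let $\hat P$ denote relative frequencies in at least $3\ln(2|\mathcal E|/\delta)/(\beta^2\eta)$ independent trials. With probability at least $1-\delta$,*
$$|\hat P(E)-P(E)|\le\beta\max\{P(E),\eta\}\qquad\text{for all }E\in\mathcal E .$$

In this case we call $\hat P$ *$(\beta,\eta)$-accurate*. All sets and maps below are assumed to be measurable.

### 2.1. Learners

An example $(x,Y)\in X\times\{+,-\}$ is drawn from an arbitrary distribution $P$. In an unlabeled example, $Y$ is hidden. We write
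$$p_y=P(Y=y),\qquad P_y(B)=P(x\in B,\,Y=y),\qquad P(B)=P_+(B)+P_-(B).$$
The error of a classifier $f$ is $\mathrm{err}(f)=P(f(x)\ne Y)$. For a randomized classifier this probability includes its coin tosses. Always choosing its more likely prediction gives a deterministic classifier with at most twice the error.

A *supervised learner* $\mathcal A$ with sample size $n$ is any map, possibly randomized, from sequences of $n$ labeled examples to classifiers. Its expected error on a sample from $P^n$ is denoted $R=R_P(\mathcal A)$.

### 2.2. Views and useful predictors

Let $X=X_1\times\dots\times X_k$, and let $Q_y$ be the product of the laws of $x_1,\dots,x_k$ given $Y=y$. We call $P$ *$\kappa$-independent* if, for both labels and all $B\subseteq X$,
$$(1-\kappa)Q_y(B)\le P(x\in B\mid Y=y)\le(1+\kappa)Q_y(B).$$
The case $\kappa=0$ is the Conditional Independence Assumption. We do not assume that the views determine the label.

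For $G_i\subseteq X_i$, put $a_i^y=P(x_i\in G_i\mid Y=y)$ and $\Delta_i=a_i^+-a_i^-$. We call $G_i$ a *$\lambda$-useful predictor* if
$$u(G_i):=\mathrm{Cov}(1_{x_i\in G_i},1_{Y=+})=p_+p_-\Delta_i\ge\lambda .$$
This is a reparametrization of weak usefulness from [5]. It implies $p_+,p_-,\Delta_i\ge\lambda$.

**Example 1.** Let $x_1$ be uniform on $\{+,-\}$, and obtain $x_2$ by flipping $x_1$ with probability $\alpha\le1/4$. Let $Y=x_1$ under $P^{(1)}$ and $Y=x_2$ under $P^{(2)}$. Both distributions are $0$-independent, and $G_1=G_2=\{+\}$ are $1/8$-useful for both. Unlabeled examples show how often the views conflict, but not which view is right.

Throughout, $0<\gamma,\delta,\varepsilon,\eta\le1/2$ and $0<\lambda\le1/4$. We put $\kappa=\gamma\lambda^c$ for a sufficiently large absolute constant $c$, and consider three settings.

- **Setting I.** $P$ is $\kappa$-independent. The learner receives $\lambda$-useful predictors for views $1,2,3$ and unlabeled examples.
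- **Setting II.** $P$ is $\kappa$-independent. The learner receives $\lambda$-useful predictors for views $1,2$ and unlabeled examples, whose labels it may query.
- **Setting III.** $P$ is arbitrary. The learner receives examples whose labels are flipped independently with a common unknown probability of at most $(1-\lambda)/2$.

Merging several views into one turns $\kappa$-independence into $3\kappa$-independence. We therefore assume $k=3$ in Setting I and $k=2$ in Setting II.

The notation $\tilde O$ hides a polynomial of absolute degree in $1/\gamma$, $1/\lambda$ and the logarithms of $n,1/\delta,1/\varepsilon,1/\eta$ and of the grid size $s$ introduced below. It never hides the logarithm of the size of a list.

In each proof, $\beta$ denotes $\gamma$ divided by a sufficiently large absolute constant. Since $\lambda\le1/4$, the choice of $c$ allows every lemma to be applied with $\beta$ in place of $\gamma$. Each step draws fresh examples, and the failure probability $\delta$ is divided evenly among the steps.

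## 3. A Closer Look at Selection without Labels

Section 3.1 estimates the label proportions inside product sets. Section 3.2 uses these estimates to select among classifiers made of few product sets. Section 3.3 shows that every classifier can be brought into this form.

### 3.1. Label Proportions in Boxes

**Lemma 1.** *In Settings I and II, $\tilde O(1)$ examples suffice to estimate all $p_y$ and $a_i^y$ within $\gamma\lambda$, with probability at least $1-\delta$.*

*Proof.* In Setting II, query the labels and use relative frequencies.

In Setting I, let $\sigma_{ij}$ and $\sigma_{123}$ be the mixed central moments of the indicators of $G_1,G_2,G_3$. Under exact independence,
$$\sigma_{ij}=p_+p_-\Delta_i\Delta_j,\qquad \sigma_{123}=p_+p_-(p_--p_+)\Delta_1\Delta_2\Delta_3 .$$
For $z=\sigma_{123}/\sqrt{\sigma_{12}\sigma_{13}\sigma_{23}}$ we get $z^2+4=1/(p_+p_-)$. Hence, for $\{i,j,l\}=\{1,2,3\}$,
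$$p_--p_+=\frac z{\sqrt{z^2+4}},\qquad \Delta_i=\sqrt{\frac{(z^2+4)\sigma_{ij}\sigma_{il}}{\sigma_{jl}}},\qquad a_i^-=P(x_i\in G_i)-p_+\Delta_i .$$
Since $\sigma_{ij}\ge\lambda^2$, these expressions have Lipschitz constant $\lambda^{-O(1)}$ within distance $\lambda^2/2$ of the exact moments. Dependence changes the moments by $O(\kappa)$, and $O(\kappa^{-2}\ln(2/\delta))$ examples estimate them within $\kappa$. The claim follows for large $c$. □

A *box* is a set $B=B_1\times\dots\times B_k$. If a box does not restrict some view, the predictor of that view supplies noisy labels inside it. A general box leaves no such view. Nevertheless, its label proportions can be estimated almost as well as from labeled data.

**Lemma 2.** *Let $\mathcal B$ be a finite family of boxes. In Settings I and II, $\tilde O(\ln(2|\mathcal B|)/\eta)$ examples suffice to compute numbers $\tilde P_y(B)$ such that, with probability at least $1-\delta$,*
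$$|\tilde P_y(B)-P_y(B)|\le\gamma P(B)+\eta\qquad\text{for all }B\in\mathcal B\text{ and both }y.$$
*In Setting II the procedure makes $\tilde O(1)$ queries, all among $\tilde O(1/\eta)$ examples set aside in advance.*

*Proof.* Write $v\approx w$ for $v=(1\pm O(\beta))w$. Call a quantity *known* if we have computed an estimate of it in this sense. Apply Lemma 1 with accuracy $\beta\lambda$. Then $p_+$ and $p_-$ are known.

For a set $I$ of views, let $B^I=\{x:x_i\in B_i\text{ for all }i\in I\}$. Draw a sample that is $(\beta\lambda,\eta/4)$-accurate for all sets $B^I$ and $B^I\cap\{x_l\in G_l\}$. If $k=2$, include also all sets $B_1\times B_2'$ with $B,B'\in\mathcal B$. These are $O(|\mathcal B|^2)$ events.

If $\hat P(B)<\eta/2$, then $P(B)\le\eta$, and we output $0$ for both labels. Every other box has $P(B)\ge\eta/4$, so $P(B)$ is known. For such a box it suffices to estimate one of $P_+(B),P_-(B)$ within $O(\beta)P(B)$, because subtraction gives the other.

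*Boxes with a free view.* Let $D=B^I$ and $l\notin I$. Then $P(D)\ge\eta/4$, and $\kappa$-independence gives
$$P(D\cap\{x_l\in G_l\})=a_l^-P(D)+\Delta_lP_+(D)\pm O(\kappa)P(D).$$
Solve for $P_+(D)$ and insert the estimates. Since $\Delta_l\ge\lambda$, we obtain $P_+(D)$, and hence $P_-(D)$, within $O(\beta)P(D)$.

Say that the label with the larger estimate *leads* on $D$, with ties going to $+$. If $y$ leads on $D$, then $P_y(D)\ge P(D)/3$, so $P_y(D)$ is known.

With $q_i^y=P(x_i\in B_i\mid Y=y)$, we have for every $I$
$$P_y(B^I)\approx p_y\prod_{i\in I}q_i^y. \tag{1}$$

*Three views.* Say that $y$ *reaches* view $i$ if $y$ leads on $B^{\{i\}}$, or if $y$ leads on both $B^{\{j\}}$ and $B^{\{i,j\}}$ for some $j\ne i$. By (1), $q_i^y$ is then known, as the quotient
$$P_y(B^{\{i\}})/p_y\qquad\text{or}\qquad P_y(B^{\{i,j\}})/P_y(B^{\{j\}}).$$

We claim that one of the labels reaches all three views. Suppose that $+$ does not reach view $i$. Then $-$ leads on $B^{\{i\}}$. Moreover, for each $j\ne i$, it leads on $B^{\{j\}}$ or on $B^{\{i,j\}}$. In either case it reaches $j$, which proves the claim.

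For the label $y$ given by the claim, all three numbers $q_i^y$ are known. By (1), so is $P_y(B)$.

*Two views.* If the same label $y$ leads on $B^{\{1\}}$ and $B^{\{2\}}$, then $P_y(B)$ is known by (1). Consider the boxes for which $-$ leads on $B^{\{1\}}$ and $+$ leads on $B^{\{2\}}$. The remaining boxes are treated symmetrically.

For these boxes, the numbers $q_1^-$, $q_2^+$ and $P(B)$ are known and lie in $[\eta/12,1]$. Round their estimates to powers of $1+\beta$ and call the resulting triple the *type* of $B$. There are $O(\beta^{-3}\ln^3(2/\eta))$ types, regardless of $|\mathcal B|$.

Choose one representative $B'$ of each type that occurs. Draw $\tilde O(1/\eta)$ new examples and query $\tilde O(1)$ of them in each representative. As $P(B')\ge\eta/4$, Theorem 1 shows that enough examples are available, and that their labels determine every $P_-(B')$ within $O(\beta)P(B')$.

Let $B$ have the same type as $B'$, and mark the quantities of $B'$ by primes. Then $q_1^-\approx q_1'^-$, $q_2^+\approx q_2'^+$ and $P(B)\approx P(B')$. Consequently,
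$$\begin{aligned}
P(B_1\times B_2')&\approx p_+q_1^+q_2'^++p_-q_1^-q_2'^-\\
&\approx p_+q_1^+q_2^++p_-q_1'^-q_2'^-\\
&\approx P_+(B)+P_-(B').
\end{aligned}$$
The last expression is $O(P(B))$. Thus $\hat P(B_1\times B_2')$ minus the estimate of $P_-(B')$ equals $P_+(B)\pm O(\beta)P(B)$. □

### 3.2. Selection from a Finite List

An *$s$-grid classifier* is given by a partition of each $X_i$ into at most $s$ parts, together with a label for each of the resulting boxes. The parts may be arbitrarily complicated.

**Lemma 3.** *Let $\mathcal L$ be a finite list of $s$-grid classifiers. In Settings I and II, $\tilde O(s^6\ln(2|\mathcal L|)/\eta)$ examples suffice to find $\hat f\in\mathcal L$ such that, with probability at least $1-\delta$,*
$$\mathrm{err}(\hat f)\le(1+\gamma)\min_{f\in\mathcal L}\mathrm{err}(f)+\eta .$$
*In Setting II, $\tilde O(1)$ queries are made, among $\tilde O(s^6/\eta)$ examples set aside in advance. In Setting III the error bound holds for arbitrary classifiers, with $\tilde O(\ln(2|\mathcal L|)/\eta)$ examples.*

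*Proof.* Let $f^*$ be a best member of $\mathcal L$. In Settings I and II we use a tournament, as is customary in density estimation [9]. Put $U(f,f')=P(f(x)\ne Y=f'(x))$, so that
$$U(f,f')-U(f',f)=\mathrm{err}(f)-\mathrm{err}(f'),\qquad U(f,f')+U(f',f)=P(f\ne f').$$
The common refinement of two grids has at most $s^6$ boxes. The number $U(f,f')$ is the sum of $P_{f'(B)}(B)$ over those boxes on which $f\ne f'$.

Apply Lemma 2 to the boxes of all pairwise refinements, with parameters $\beta$ and $\xi/s^6$, where $\xi=\eta/12$. Summing gives estimates $\hat U$ with
$$|\hat U(f,f')-U(f,f')|\le\beta P(f\ne f')+\xi .$$
Let $\hat f$ minimize the score
$$\max_{f'\in\mathcal L}\big[\hat U(f,f')-(1+6\beta)\hat U(f',f)\big].$$
Each bracket is within $3\beta P(f\ne f')+3\xi$ of the same expression with $U$ in place of $\hat U$. Since $U(f^*,f')\le U(f',f^*)$ for all $f'$, the score of $f^*$ is at most $3\xi$. The same then holds for $\hat f$.

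Writing $V=U(\hat f,f^*)$ and $W=U(f^*,\hat f)$, we obtain
$$(1-3\beta)V\le(1+9\beta)W+6\xi .$$
Hence $V-W\le24\beta W+12\xi\le\gamma\,\mathrm{err}(f^*)+\eta$.

In Setting III, minimize the number of disagreements with the noisy labels $\tilde Y$, as in [1]. Let $E_f=\{f(x)\ne\tilde Y=f^*(x)\}$ and $E_f'=\{f^*(x)\ne\tilde Y=f(x)\}$. Then
$$P(E_f)-P(E_f')\ge\lambda(\mathrm{err}(f)-\mathrm{err}(f^*)),\qquad P(E_f)+P(E_f')\le2\,\mathrm{err}(f).$$
The minimizer satisfies $\hat P(E_{\hat f})\le\hat P(E'_{\hat f})$. On a $(\beta\lambda,\eta)$-accurate sample this gives $\mathrm{err}(\hat f)-\mathrm{err}(f^*)\le2\beta(\mathrm{err}(\hat f)+\eta)$, which implies the claim. □

### 3.3. Reduction to Grid Classifiers

The next procedure uses labeled examples. We will append it to the supervised learner and simulate the two together.

**Lemma 4.** *Let $P$ be $\kappa$-independent with $k\le3$. There is a procedure that receives a classifier $f$ and $\tilde O(1/\eta)$ labeled examples and, on every input, returns an $s$-grid classifier $f'$ with $s=\tilde O(1)$. If the examples are drawn from $P$, then*
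$$\mathbb E\,\mathrm{err}(f')\le(1+\gamma)\mathrm{err}(f)+\eta .$$

*Proof.* We treat the first view. For $z\in X_1$, let
$$L_y(z)=P\big(Y=y,\ f(z,x_2,\dots,x_k)\ne y\big)\le p_y .$$
For a map $\rho:X_1\to X_1$, let $f_\rho(x)=f(\rho(x_1),x_2,\dots,x_k)$. Merging views $2,\dots,k$ shows that
$$\mathrm{err}(f_\rho)=(1\pm3\kappa)\sum_y\mathbb E\big[L_y(\rho(x_1))\mid Y=y\big]. \tag{2}$$

Use $m_1$ labeled examples to form the empirical versions $\hat L_y(z)$. Partition $X_1$ according to the two integers $\lfloor\log_{1+\beta}(\hat L_y(z)+\eta)\rfloor$. This gives at most $s=O(\beta^{-2}\ln^2(2/\eta))$ parts.

Take the first views $z_1,\dots,z_{m_2}$ of $m_2=\lceil s/\eta\rceil$ further examples. Let $\rho$ map each part to the first $z_j$ that it contains, or to $z_1$ if it contains none. Then $\rho$ takes at most $s$ values on every input.

Call $z$ *accurate* if $|\hat L_y(z)-L_y(z)|\le\beta(L_y(z)+\eta)$ for both $y$. By Theorem 1, we can choose $m_1=\tilde O(1/\eta)$ so that each fixed $z$ is inaccurate with probability at most $\eta/(m_2+1)$.

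Consider an independent test example. With probability at least $1-\eta$, the points $x_1,z_1,\dots,z_{m_2}$ are all accurate. The part of $x_1$ contains no $z_j$ with probability at most $s/m_2\le\eta$, because $q(1-q)^{m_2}\le1/m_2$ for all $q\in[0,1]$. Outside a bad event of probability at most $2\eta$, we therefore have
$$L_y(\rho(x_1))+\eta\le\frac{(1+\beta)^2}{1-\beta}\big(L_y(x_1)+\eta\big).$$
The bad event contributes at most $\sum_yp_y\Pr(\text{bad}\mid Y=y)\le2\eta$ to the expected sum in (2). Applying (2) to $\rho$ and to the identity gives
$$\mathbb E\,\mathrm{err}(f_\rho)\le(1+O(\beta))\mathrm{err}(f)+O(\eta).$$

Repeat the construction for the other views in turn, each time with the current classifier and new examples. The result $f(\rho_1(x_1),\dots,\rho_k(x_k))$ is an $s$-grid classifier. Rescaling $\eta$ by a constant completes the proof. □

## 4. Simulating Supervised Learning

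Fix a supervised learner $\mathcal A$ with sample size $n$. None of the following procedures is told $R=R_P(\mathcal A)$.

### 4.1. General Upper Bounds on the Sample Size

We first allow an additive error.

**Lemma 5.** *In each of the three settings, $\tilde O(n+1/\varepsilon)$ examples suffice to find a classifier $g$ such that, with probability at least $1-\delta$,*
$$\mathrm{err}(g)\le(1+\gamma)R+\varepsilon .$$
*In Setting II, $\tilde O(1)$ queries are made. They can be replaced by $\tilde O(1/\varepsilon)$ random labeled examples.*

*Proof.* Let $T=\lceil\log_2(1/\varepsilon)\rceil$, $\mu_t=2^{-t}$ and $\delta'=\delta/(2T+3)$. Let $\mathcal A_t$ be $\mathcal A$ followed by the procedure of Lemma 4 with parameters $\beta$ and $\beta\mu_t$. In Setting III, let $\mathcal A_t=\mathcal A$. The sample size $n_t$ and the expected error of $\mathcal A_t$ satisfy
$$n_t\le n+\tilde O(1/\mu_t),\qquad R_P(\mathcal A_t)\le R_t:=(1+\beta)R+\beta\mu_t .$$

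Start with a constant classifier $h_0$. For $t=0,\dots,T$, do the following.

1. Draw $r=\lceil(4/\beta)\ln(1/\delta')\rceil$ batches of $n_t$ unlabeled examples. For each batch, draw the coin tosses of $\mathcal A_t$ once.
2. Run $\mathcal A_t$ on every labeling of each batch that differs from the predictions of $h_t$ in at most $4\mu_tn_t/\beta$ positions. Let $\mathcal L_t$ be the list of outputs.
3. Select $h_{t+1}\in\mathcal L_t$ by Lemma 3, with parameters $\beta$, $\beta\mu_t$ and $\delta'$.

Finally, select $g$ among $h_1,\dots,h_{T+1}$ with parameters $\beta$, $\varepsilon/2$ and $\delta'$.

*Sample size.* We have
$$\ln|\mathcal L_t|\le\ln r+\frac{4\mu_tn_t}\beta\ln(n_t+1)=\tilde O(1+\mu_tn).$$
In Settings I and II, all members of $\mathcal L_t$ are $\tilde O(1)$-grid classifiers, including those obtained from wrong labelings. Round $t$ therefore uses $\tilde O(n+1/\mu_t)$ examples. Summing over the rounds and the final selection proves the bounds on examples and queries. In total, only $\tilde O(1/\varepsilon)$ examples are set aside for queries, so random labeled examples can take their place.

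*Error.* Condition on the past, and suppose that $\mathrm{err}(h_t)\le\mu_t$. By Markov's inequality, the hidden true labeling of a batch is omitted in step 2 with probability at most $\beta/4$. Also by Markov's inequality, $\mathcal A_t$ has error at most $(1+\beta)R_t$ on the true labeling with probability at least $\beta/(1+\beta)\ge\beta/2$.

Each batch thus contributes a classifier of error at most $(1+\beta)R_t$ with probability at least $\beta/4$, independently of the other batches. Except with probability $2\delta'$, it follows that
$$\mathrm{err}(h_{t+1})\le(1+\beta)^2R_t+\beta\mu_t\le(1+4\beta)R+3\beta\mu_t. \tag{3}$$

Assume that (3) holds in every round with $\mathrm{err}(h_t)\le\mu_t$. Round $0$ is such a round; let $t\le T$ be the last one. If $t=T$, then $\mu_t\le\varepsilon$. If $t<T$, then $\mathrm{err}(h_{t+1})>\mu_t/2$, and (3) gives $\mu_t<3R$. In both cases,
$$\mathrm{err}(h_{t+1})\le(1+13\beta)R+3\beta\varepsilon .$$
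The final selection now yields the stated bound. □

We come to the main result.

**Theorem 2.** *Let $\mathcal A$ be any supervised learner with sample size $n$. In each of Settings I, II and III there is a learner that uses $\tilde O(n)$ examples and has the following property. For every distribution $P$ admitted by the setting, with probability at least $1-\delta$, it returns a randomized classifier of error at most*
$$(1+\gamma)\,R_P(\mathcal A).$$
*It uses no labels in Setting I and $\tilde O(1)$ label queries in Setting II.*

*Proof.* Let $\tau=\beta^2/n$. By Lemma 5, $\tilde O(n)$ examples give a classifier $g$ with
$$\mathrm{err}(g)\le(1+\beta)R+\beta\tau,$$
except with probability $\delta/4$. Fix such a $g$.

Draw $r=\lceil\beta^{-4}\ln(4/\delta)\rceil$ batches of $n$ examples, label them by $g$, and run $\mathcal A$ on each. Let $\phi(x)$ be the fraction of the $r$ outputs that predict $+$ at $x$. Define a randomized classifier $h$ that predicts $+$ with probability
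$$\frac{\phi(x)-4\beta}{1-8\beta},\qquad\text{clipped to }[0,1].$$

We claim that, except with probability $\delta/2$,
$$R\le\beta/n\quad\Longrightarrow\quad\mathrm{err}(h)\le(1+10\beta)R. \tag{4}$$
Suppose that $R\le\beta/n$, so that $\mathrm{err}(g)\le2\beta/n$. Let $f_j^*$ be the output that $\mathcal A$ would give, with the same coin tosses, on the true labels of batch $j$. Call the batch *spoiled* if $g$ mislabels one of its examples or if $\mathrm{err}(f_j^*)>R/\beta$. Each batch is spoiled with probability at most $3\beta$.

Apply Hoeffding's inequality to the indicators of being spoiled, and to the variables $\mathrm{err}(f_j^*)\,1[\mathrm{err}(f_j^*)\le R/\beta]$. The latter lie in $[0,R/\beta]$ and have mean at most $R$. Except with probability $\delta/2$, at most $4\beta r$ batches are spoiled and
$$\frac1r\sum_{j\text{ unspoiled}}\mathrm{err}(f_j^*)\le(1+\beta)R .$$
If a fraction $\psi$ of the outputs errs on an example $(x,y)$, then $h$ errs on it with probability at most
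$$\frac{\max\{\psi-4\beta,0\}}{1-8\beta}\le\frac{|\{j\text{ unspoiled}:f_j^*(x)\ne y\}|}{(1-8\beta)r}.$$
Integrating over $(x,y)$ proves (4).

It remains to choose between $g$ and $h$. Let $D$ be the probability that they predict differently on a random instance, so that
$$|\mathrm{err}(h)-\mathrm{err}(g)|\le D\le\mathrm{err}(h)+\mathrm{err}(g).$$
From $\tilde O(n)$ unlabeled examples, obtain an estimate $\hat D$ that is $(1/2,\tau)$-accurate except with probability $\delta/4$. Return $h$ if $\hat D\le2\tau$, and $g$ otherwise. Then $h$ is returned whenever $D\le\tau$, and only if $D\le4\tau$.

**Case 1:** $R>\beta/n$. Then $\tau<\beta R$, and the output has error at most $\mathrm{err}(g)+4\tau\le(1+6\beta)R$.

**Case 2:** $\tau/4\le R\le\beta/n$. Then $\mathrm{err}(g)\le(1+5\beta)R$, and (4) applies to $h$. Either output is good enough.

**Case 3:** $R<\tau/4$. Then (4) applies, and $D\le(2+11\beta)R+\beta\tau<\tau$. Hence $h$ is returned. □

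Setting III answers the question about classification noise raised in [6]. A PAC-learner run with failure probability $\varepsilon$ has expected error at most $2\varepsilon$. Every sample size bound proved for the learners of that paper therefore persists, up to logarithmic factors, under any constant noise rate below $1/2$.

### 4.2. Finding the Predictors

Say that a view is *weakly learnable from $w$ examples* if a given supervised algorithm with sample size $w$ returns a $\lambda$-useful predictor for it with probability at least $1/2$.

**Lemma 6.** *Let $P$ be $\kappa$-independent, and let two or three of its views be weakly learnable from $w$ examples. Then $O(\lambda^{-4}(w+\ln(2/\delta)))$ unlabeled and $O(\lambda^{-4}\ln(2/\delta))$ labeled examples suffice to find $2\lambda^2$-useful predictors for these views, with probability at least $1-\delta$.*

*Proof.* Run each weak learner on all $2^w$ labelings of each of $O(\ln(2/\delta))$ batches. With the required probability, every resulting list contains a $\lambda$-useful predictor. For different views,
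$$\mathrm{Cov}(1_{x_i\in G_i},1_{x_j\in G_j})=\frac{u(G_i)u(G_j)}{p_+p_-}\pm O(\kappa).$$
By Hoeffding's inequality, the stated number of unlabeled examples estimates all these quotients within $\lambda^2$.

Choose one predictor per view so as to maximize the smallest pairwise estimate. Each chosen pair satisfies
$$u(G_i)u(G_j)\ge\lambda^2-2\lambda^2p_+p_-\ge\lambda^2/2 .$$
Since $|u|\le1/4$, the numbers $u(G_i)$ have a common sign and absolute value at least $2\lambda^2$. The labeled examples determine this sign. If it is negative, take complements. □

**Corollary 1.** *Let $\mathcal P$ be any family of distributions satisfying the Conditional Independence Assumption. Let $m(\varepsilon)$ be the least sample size of a supervised learner with expected error at most $\varepsilon$ throughout $\mathcal P$. If three views are weakly learnable from $w$ examples throughout $\mathcal P$, then*
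$$\tilde O(m(\varepsilon)+w)\text{ unlabeled}\qquad\text{and}\qquad O(\lambda^{-4}\ln(2/\delta))\text{ labeled}$$
*examples suffice for error $(1+\gamma)\varepsilon$ with probability at least $1-\delta$. With two such views, the same holds after $\tilde O(1)$ label queries. Conversely, every semi-supervised learner with expected error at most $\varepsilon$ on $\mathcal P$ uses at least $m(\varepsilon)$ examples in total.*

*Proof.* Combine Lemma 6 with Theorem 2. For the converse, a supervised learner may ignore labels. □

**Example 2.** Consider the realizable model of [6], with hypothesis classes of VC-dimension $d_i$ and with $p_{min}=\min\{p_+,p_-\}$ bounded below by a constant. A hypothesis of error at most $p_{min}/4$ is $p_{min}/4$-useful, so $w=O(\max_id_i)$.

For two views, the supervised bound for rule R1 in [6, Theorem 5] becomes a bound of
$$\tilde O\Big(\sqrt{d_1d_2\theta_{min}/\varepsilon}+d_1+d_2\Big)$$
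unlabeled examples and polylogarithmically many queries. Here $\theta_{min}$ is the smaller of the two disagreement coefficients.

For three views, the majority of three hypotheses of error $\varepsilon_0$ has error at most $3\varepsilon_0^2/p_{min}$. Thus $\tilde O(\max_id_i/\sqrt\varepsilon)$ unlabeled examples and $O(\ln(2/\delta))$ labels suffice for all classes of finite VC-dimension.

### 4.3. Lower Bounds on the Sample Size

With two views, some replacement for the third view is necessary. In particular, the number $\tilde O(1/\varepsilon)$ of random labels in Lemma 5 is optimal up to logarithmic factors.

**Theorem 3.** *For every $n\ge20$ there are a supervised learner $\mathcal A$ with sample size $n$ and two distributions, each with two independent views and $1/8$-useful predictors, for which the following holds. Every learner that receives the predictors, unlimited unlabeled data and at most $n/10$ random labeled examples has, on one of the distributions, error greater than $2R+2/n$ with probability at least $1/4$.*

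*Proof.* Take Example 1 with $\alpha=5/n$. The learner $\mathcal A$ looks for an example with $x_1\ne x_2$ and follows the view that is right on it. If there is none, it follows the first view. Thus $R\le\alpha\exp(-5)$.

With probability at least $1/2$, none of $n/10$ labeled examples has $x_1\ne x_2$. On this event the input has the same law under both distributions. The two error rates of any classifier add up to at least $\alpha$. On one of the distributions, the error is therefore at least $\alpha/2>2R+2/n$ with probability at least $1/4$. □

With three views, the overhead cannot be made constant.

**Theorem 4.** *For $\lambda=1/16$ and infinitely many $n$, there is a supervised learner for which the guarantee of Theorem 2 in Setting I requires $\Omega(n\log n)$ examples.*

*Proof.* Let $n=8M$ with $M\ge2$. Let $x_1=0$ with probability $1/2$, and let $x_1$ be uniform on $\{1,\dots,M\}$ otherwise. Under $P^{(j)}$, the label is $+$ exactly if $x_1\in\{0,j\}$. The views $x_2,x_3$ are copies of $Y$, flipped independently with probability $1/4$. The predictors $\{0\},\{+\},\{+\}$ are $1/16$-useful for every $j$.

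Let $\mathcal A$ predict $+$ exactly if $x_1$ is $0$ or has been seen with a positive label. Then $R\le\exp(-4)/(2M)$, so $(1+\gamma)R<1/(64M)$.

Every point $(i,+,+)$ has mass at least $1/(32M)$. A classifier of error below $1/(64M)$ therefore favors the correct label at all these points, and so identifies $j$.

For $1\le j\le M$, one unlabeled example from $P^{(j)}$ has Kullback–Leibler divergence $(\ln3)/(2M)<1/M$ from an unlabeled example from $P^{(0)}$. By Fano's inequality, $N$ examples identify a uniformly random $j$ with probability at most $(N/M+\ln2)/\ln M$. Success probability $1/2$ requires $N=\Omega(M\log M)$. □

## 5. Final Remarks and Open Questions

*The exact overhead.* We have not optimized the power of the logarithm in Theorem 2. Theorem 4 leaves open whether $O(n\log n)$ examples suffice for fixed $\gamma,\lambda,\delta$.

*Rare labels.* Our overhead is polynomial in $1/\lambda$, and $\lambda\le p_{min}$ in Settings I and II. In these settings the simulation is therefore not nearly lossless when $p_{min}$ is of order $\varepsilon$, which is the worst case in [6]. Setting III has no such restriction.

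*Running time.* The results concern sample size, and the enumeration in Lemma 5 takes exponential time. A polynomial-time version for Setting III, applied to Gaussian elimination, would learn parities with noise. Efficient simulations should thus be expected only for restricted learners.

*More than two labels.* The proof of Lemma 2 uses the fact that one label leads wherever the other does not. We do not know whether some number of views permits a nearly lossless simulation for three or more labels.
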